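\documentclass[number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\wm}{\mathit{wm}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\profit}{\mathit{profit}}

\begin{document}

\title{A direct proof of strategy-proofness for the Weighted Minimum Surplus auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Weighted Minimum Surplus (WMS) auction of Schwarzstein and Schouery selects and prices the passengers of a shared ride. We give a short, self-contained proof that it is strategy-proof and weakly budget-balanced for any finite family of trips, with reserve prices and a tie-breaking order fixed before the bids. The proof observes that a trip used to price a profitable bid also lets the truthful bid win, at no higher price. It needs no monotonicity lemma, no critical values and no characterization of strategy-proof auctions. For downward closed alternatives, we also recover the surplus welfare bound and, when at least two passengers are served, repair and strengthen the surplus profit bound.
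\end{abstract}

\maketitle

\section{Introduction}

A driver with empty seats can reduce the cost of a journey by taking passengers along. When there is more demand than space, an auction can decide who travels and how much they pay. Such an auction should be \emph{budget-balanced}, so that the payments cover the driver's cost, and \emph{strategy-proof}, so that no passenger gains from a false bid.

Schwarzstein and Schouery~\cite{SS} obtain both properties, for a single driver who may make detours and carry several passengers, with the \emph{Weighted Minimum Surplus} (WMS) auction. It scores a trip by its number of passengers times the smallest amount by which one of them outbids their reserve price, and serves the trip with the best score. The payments are more involved, as trips overlap and each winner's price may be set by two trips that are not served. In this paper, we are interested in a simple explanation of why these payments work.

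\subsection{Literature Review}

Kamar and Horvitz~\cite{KH} and Kleiner et al.~\cite{KNZ} adapt, respectively, the VCG mechanism and the second-price auction~\cite{Vickrey} to ridesharing. Iwase et al.~\cite{ISG} propose a greedy multi-vehicle mechanism whose incentive analysis rests on monotonicity and on Myerson's payment formula~\cite{Myerson}.

To our knowledge, the only earlier proof that the WMS auction is strategy-proof is the original one~\cite[Theorem~5]{SS}. It applies the characterization of strategy-proofness for single-parameter domains~\cite[Theorem~9.36]{Nisan}, and checks the hypotheses in four lemmas: the allocation is monotone (Lemma~2), bids below the price lose (Lemma~3), bids above the price win (Lemma~4), and a passenger whose price is undefined can never win (Appendix~B).

Bahrani et al.~\cite{BGR} use a closely related score to sell an item to one of several disjoint groups of bidders. They also argue through monotonicity and critical bids. Their setting differs from ours, in which a passenger may belong to many competing trips. Welfare guarantees given by a harmonic number appear in their work, in that of Goel and Khani~\cite{GK}, and in~\cite{SS}.

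\subsection{Our contribution}

We prove the main theorem of~\cite{SS} directly from the definition of the auction, with the same prices and with no restriction on the family of trips or on the occurrence of ties (Theorem~\ref{theo:main}). The proof has two steps, and each one examines a single trip. The winning trip shows that prices exist and lie between the reserve price and the bid. The trip that prices a profitable bid shows that the truthful bid does at least as well.

The auction and its payment rule are due to Schwarzstein and Schouery, and the identity~\eqref{eq:min} that we use is implicit in the case analysis of their Lemma~4. Comparing a deviation directly with the truth is the classical way to analyze the second-price auction~\cite{Vickrey} and bid-independent auctions~\cite{GHKSW}. What we add is that this comparison, made on the right trip, replaces the characterization theorem and the four lemmas.

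For completeness, we also prove the guarantees of~\cite{SS} for downward closed alternatives. The welfare argument is the known one. For the profit, with at least two winners, we give a direct argument that improves~\cite[Theorem~9]{SS} by a factor equal to the number of winners minus one. It avoids~\cite[Theorem~8]{SS}, which we show to be false under its stated hypotheses and true for downward closed alternatives.

\paragraph{Paper organization} Section~\ref{sec:model} gives the model, and Section~\ref{sec:wms} defines the auction and proves the main theorem. Section~\ref{sec:bounds} treats welfare and profit, and Section~\ref{sec:conclusion} concludes. The counterexample just mentioned is in~\ref{app:profit}.

\section{Auction-based ridesharing}\label{sec:model}

We use the model of~\cite{SS}. There is a finite set $I$ of passengers and a public family of subsets of $I$, called \emph{trips}, that the driver is able to serve. Each trip $A$ has a public cost $\cost(A)$. Passenger $i$ has a private value $v_i$ and submits a bid $b_i$. The auction selects a winning trip $A^*$ and charges $p_i$ to each $i \in A^*$, whose \emph{utility} is then $v_i - p_i$. The remaining passengers pay nothing and have utility zero.

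An auction is \emph{strategy-proof} if, whatever the other bids are, the bid $b_i = v_i$ maximizes the utility of $i$. It is \emph{individually rational} if this bid never gives negative utility, and (weakly) \emph{budget-balanced} if $\sum_{i \in A^*} p_i \geq \cost(A^*)$ for all bids.

Each passenger has a \emph{reserve price} $r_i$, fixed before the bids, and a \emph{surplus} $s_i = b_i - r_i$. A trip $A$ is \emph{feasible} if $\sum_{i \in A} r_i \geq \cost(A)$ and $s_i \geq 0$ for all $i \in A$. We write $\mathcal{A}$ for the family of feasible trips, or \emph{alternatives}, which depends on the bids. If $\mathcal{A}$ is empty, nobody is served and no cost is incurred.

\section{Weighted Minimum Surplus auction}\label{sec:wms}

In this section, we recall the auction, prove its properties and illustrate the role of ties.

\subsection{Allocation and prices}

Let $s_{\min}(A) = \min_{i \in A} s_i$, with $s_{\min}(\emptyset) = +\infty$. The \emph{weighted minimum surplus} of a nonempty trip is $\wm(A) = |A|\,s_{\min}(A)$, and we set $\wm(\emptyset) = 0$. The winner $A^*$ maximizes $\wm$ over $\mathcal{A}$. Ties go to the earliest trip in a total order fixed before the bids.

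A \emph{rival} of passenger $i$ is a feasible trip that does not contain $i$. Let $\wm^*_i$ be the largest value of $\wm$ among the rivals of $i$, or zero if there are none. With $i$ understood, we say that a feasible trip $A \ni i$ \emph{prevails with score $x$} if, for every rival $B$ of $i$, either $x > \wm(B)$, or $x = \wm(B)$ and $A$ precedes $B$. We call $A$ a \emph{contender} for $i$ if it prevails with score $|A|\,s_{\min}(A \setminus \{i\})$, which is the score it would have if $i$ made a very large bid. A served passenger pays
\begin{equation}\label{eq:price}
    p_i = r_i + \frac{\wm^*_i}{|A'_i|},
\end{equation}
where $A'_i$ is a contender for $i$ of maximum cardinality.

This is the payment rule of~\cite[Equations~(1) and~(2)]{SS}. Indeed, a feasible $A \ni i$ with $|A| > 1$ is a contender exactly when $\wm^*_i \leq |A|\,s_{\min}(A \setminus \{i\})$ and, in case of equality, $A$ wins the tie against the rivals of value $\wm^*_i$.\footnote{The wording of the tie clause in~\cite{SS} does not say that the tied trips are those without $i$, but this is how its Lemma~4 uses the clause. Section~\ref{sec:example} shows that the theorem requires this reading.} The trip $\{i\}$, if feasible, is always a contender, and is used only when there is no larger one.

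\subsection{Strategy-proofness and budget balance}

\begin{theorem}\label{theo:main}
    For any family of trips, and any reserve prices and tie-breaking order fixed before the bids, the WMS auction has well-defined prices and is budget-balanced, individually rational and strategy-proof.
\end{theorem}

\begin{proof}
    Fix a passenger $i$ and the bids of all the others. This fixes the rivals of $i$, their scores and $\wm^*_i$. For every feasible trip $A \ni i$,
    \begin{equation}\label{eq:min}
        \wm(A) = \min\bigl\{\, |A|\,s_i,\; |A|\,s_{\min}(A \setminus \{i\}) \,\bigr\}.
    \end{equation}

    Whenever $i$ is served, $A^*$ prevails with score $\wm(A^*)$, and hence with each term of the minimum in~\eqref{eq:min}. Thus, $|A^*|\,s_i \geq \wm^*_i$ and $A^*$ is a contender. It follows that $A'_i$ exists and
    \[
        r_i \;\leq\; p_i \;\leq\; r_i + \frac{\wm^*_i}{|A^*|} \;\leq\; b_i .
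    \]
    The lower bound gives budget balance, as $A^*$ is feasible. The upper bound gives individual rationality.

    Therefore, only a bid with positive utility could do better than the truth. Take such a bid, and let $A$ be the contender that sets its price, so that $v_i > r_i + \wm^*_i/|A|$. Now let $i$ bid $v_i$ instead. Then $|A|\,s_i > \wm^*_i \geq 0$, so $A$ is still feasible. It is also still a contender, as $|A|\,s_{\min}(A \setminus \{i\})$ has not changed. So $A$ prevails with both terms in~\eqref{eq:min}, and hence with score $\wm(A)$. No rival can win, so $i$ is served and, by~\eqref{eq:price}, pays at most $r_i + \wm^*_i/|A|$. The truthful bid is thus at least as good.
\end{proof}

The proof uses the factor $|A|$ only as a positive weight that does not depend on the bids. It applies unchanged to any other such weight, with $A'_i$ a contender of maximum weight. Giving every trip weight one yields the Unweighted Minimum Surplus auction, whose proof is omitted in~\cite[Section~3.1]{SS}.

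\subsection{Example}\label{sec:example}

Let all costs and reserve prices be zero, and let the trips be $X = \{1,3\}$, $Y = \{1,4,5\}$ and $Z = \{2\}$. Fix $b_2 = 6$, $b_3 = 3$ and $b_4 = b_5 = 2$. The only rival of passenger~$1$ is $Z$, so $\wm^*_1 = 6$. The scores of $(X,Y,Z)$ are $(6,6,6)$ when $b_1 = 4$, and $(5,6,6)$ when $b_1 = 5/2$.

Under the order $X, Z, Y$, the only contender is $X$. The bid $4$ wins and pays~$3$, while the bid $5/2$ loses. If the tie clause were dropped from the payment rule, $Y$ would lower the price to $2$, and a passenger of value $5/2$ would gain by bidding $4$.

Under the order $X, Y, Z$, both $X$ and $Y$ are contenders, and both bids win and pay $2$. If a contender also had to win ties against other trips containing passenger~$1$, then $X$ would disqualify $Y$ at the bid $4$, raising the price to $3$. A passenger of value $4$ would then gain by bidding $5/2$.

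\section{Lower bounds on Surplus Welfare and Profit}\label{sec:bounds}

Throughout this section, bids are truthful and $\mathcal{A}$ contains a nonempty trip. We also assume that $\mathcal{A}$ is \emph{downward closed}, that is, every subset of a feasible trip is a feasible trip. The \emph{surplus welfare} of a trip is $V_s(A) = \sum_{i \in A} s_i$, and the \emph{surplus profit} of the auction is $\profit_s(A^*) = \sum_{i \in A^*} (p_i - r_i)$. Let $O$ maximize $V_s$ over $\mathcal{A}$, let $K = \max_{A \in \mathcal{A}} |A|$, and let $H_K = \sum_{t=1}^{K} 1/t$.

\subsection{Lower bound on the surplus welfare}

We start with a standard estimate, found in the proof of~\cite[Theorem~7]{SS} and in~\cite[Lemma~3.3]{BGR}.

\begin{lemma}\label{lemma:harmonic}
    If $A \in \mathcal{A}$ and $\wm(B) \leq w$ for all $B \subseteq A$, then $V_s(A) \leq H_K\, w$.
\end{lemma}

\begin{proof}
    Taking $B$ to be the $t$ passengers of largest surplus in $A$ shows that the $t$-th largest surplus is at most $w/t$. Sum over $t \leq |A| \leq K$, noting that $w \geq \wm(\emptyset) = 0$.
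\end{proof}

\begin{theorem}[{\cite[Theorem~7]{SS}}]\label{theo:welfare}
    If $\mathcal{A}$ is downward closed, then $V_s(A^*) \geq V_s(O)/H_K$.
\end{theorem}

\begin{proof}
    Every $B \subseteq O$ is feasible, so $\wm(B) \leq \wm(A^*) \leq V_s(A^*)$. Apply Lemma~\ref{lemma:harmonic} to $O$.
\end{proof}

\subsection{Lower bound on the surplus profit}

The same estimate, applied to the rivals of each winner, bounds the profit. The first inequality below implies~\cite[Theorem~9]{SS}, and the second is the conclusion of~\cite[Theorem~8]{SS}.

\begin{theorem}\label{theo:profit}
    If $\mathcal{A}$ is downward closed and $|A^*| \geq 2$, then
    \[
        \profit_s(A^*) \geq \frac{(|A^*| - 1)\,V_s(O)}{K H_K}
        \qquad\text{and}\qquad
        \profit_s(A^*) \geq \frac{V_s(A^*)}{K}.
    \]
\end{theorem}

\begin{proof}
    Every subset of $O \setminus \{i\}$ is a rival of $i$. By~\eqref{eq:price} and Lemma~\ref{lemma:harmonic},
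    \[
        K \cdot \profit_s(A^*) \;\geq\; \sum_{i \in A^*} \wm^*_i \;\geq\; \frac{1}{H_K} \sum_{i \in A^*} V_s(O \setminus \{i\}).
    \]
    Each passenger of $O$ is missing from at most one term of the last sum, which gives the first bound.

    For the second, arrange $A^*$ in a cycle. If $j$ follows $i$, then $\{j\}$ is a rival of $i$, so $\wm^*_i \geq s_j$. Hence, $\sum_{i \in A^*} \wm^*_i \geq V_s(A^*)$.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

The WMS auction is strategy-proof because a trip that gives a passenger a profitable price remains available to them when they bid their value. This argument relies on the rivals of a passenger being unaffected by that passenger's bid. This may fail when drivers arrive over time, since a bid in one round changes who is left for the next. It would be interesting to find online variants of the auction for which a similar argument holds.

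\appendix

\section{Surplus profit without downward closed alternatives}\label{app:profit}

Theorem~8 of~\cite{SS} asserts that $\profit_s(A^*) \geq V_s(A^*)/K$, assuming only that $|A^*| \geq 2$ and that $A^* \setminus \{i\} \in \mathcal{A}$ for every $i \in A^*$. The last step of its proof replaces $|A^*|\,s_{\min}(A^*)$ by $V_s(A^*)$, which can be larger. The following instance shows that these hypotheses do not suffice.

Take three passengers with reserve price $1$ and values $11$, $2$ and $2$, so that their surpluses are $10$, $1$ and $1$. Let every nonempty subset of $I$ be a trip of cost $2$. The feasible trips are the three pairs, each with $\wm = 2$, and $I$, with $\wm(I) = 3$. Thus, $A^* = I$ and the hypotheses hold. For each $i$, we have $\wm^*_i = 2$ and $A'_i = I$, so
\[
    \profit_s(A^*) = 3 \cdot \frac{2}{3} = 2 \;<\; 4 = \frac{V_s(A^*)}{K}.
\]

\end{document}
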